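# Generalized Slater conditions for nonclosed convex programs in Banach spaces of arbitrary density

Claude

*Autonomous unpublished manuscript*

We ask how far closedness and continuity can be removed from the multiplier theorems of Jeyakumar and Wolkowicz for the convex program

(P) $\quad\mu=\inf\{f(x): g_1(x)\in -S_1,\ Ax-b\in -S_2,\ x\in C\}$

in Banach spaces. We assume that $\mu$ is finite, $S_2$ is a finitely generated cone, $g_1$ satisfies Slater's condition at a feasible point, and the affine constraint satisfies a nonseparation condition.

First, Lagrange multipliers exist if the data have the Baire property in $\overline C$, the set $C$ is not meager in $\overline C$, and $A(\overline C)$ has nonempty strong quasi relative interior (sqri). The spaces and the bounded operator $A$ are arbitrary.

Second, we determine the operators $A$ for which $\operatorname{sqri}A(C)\ne\emptyset$ suffices for all Borel data. They are exactly those whose range contains no infinite dimensional closed subspace, or whose kernel has density less than a fixed uncountable cardinal $\kappa_0$. For every other operator the multiplier rule fails for an $F_\sigma$ set $C$ and a continuous linear objective. We prove $\operatorname{cov}(\mathcal M)\le\kappa_0\le\mathfrak c$, so under Martin's axiom the threshold is the continuum.

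*Key words:* Constraint qualifications, Lagrange multipliers, strong quasi relative interior, Baire category, Borel convex sets, nonseparable spaces.

## 1. Introduction

This paper concerns the regularity of the data that a generalized Slater condition needs in order to produce Lagrange multipliers. For partially finite programs, where $A$ has finite rank, none is needed. This goes back to Borwein and Wolkowicz [6] and Borwein and Lewis [5].

Jeyakumar and Wolkowicz [11] proposed two ways of leaving the partially finite case. The first [11, Theorem 4.1] assumes that a polar cone is locally compact. Its partially finite corollaries are correct, but the general statement is not; see Example 3.1. The second [11, Theorem 5.1] assumes that $b\in\operatorname{sqri}A(C)$, the set $C$ and the range of $A$ are closed, and $f$ and $g_1$ are continuous. That is the theorem we improve.

The closed range assumption is known to be superfluous. The underlying result of Attouch and Brezis [3] extends to lower cs-closed and lower ideally convex data, which are defined by summing convex series [1, 21]. Polyhedral constraints are treated in [9, 15], and the interiority conditions are compared in [7]. There are also dual conditions, stated through epigraphs of conjugates, that characterize strong duality [10].

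In separable spaces, measurability can replace convex series. The reason is that a continuous image of a Borel set has the Baire property, so the classical automatic continuity arguments apply [8, 18]. See also Kusraev [13] on the openness of convex measurable correspondences. We claim no novelty for the separable case of Theorem 4.2 below. Without separability, a continuous image of a Borel set can be arbitrary; see [16] for related open mapping theorems for group actions.

We prove three results under the standing assumptions stated in the abstract.

* Theorem 4.1 replaces closedness and continuity by the Baire property and nonmeagerness of $C$ in $\overline C$. It also tests the sqri condition on $\overline C$ instead of $C$. It holds in all Banach spaces and contains [11, Theorem 5.1]. The data need be neither Borel nor ideally convex.
* Theorems 4.2 and 5.1 treat all Borel data, including meager $C$. They give a necessary and sufficient condition on $A$ for the sqri condition to yield multipliers. When $A$ has closed range of infinite dimension, the answer depends only on the density of $\ker A$. At density $\aleph_1$ it is independent of ZFC.
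* Theorem 5.2 shows that, for closed $C$ and without $g_1$, our constraint qualification is necessary if multipliers are to exist for all Borel convex objectives with finite value.

Section 2 contains the category lemmas, and Section 3 compares the constraint qualifications. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 gives a summary.

## 2. Preliminaries and the interior of linear images

In (P), the spaces $X,Y_1,Y_2$ are real Banach spaces, $C\subset X$ is convex, and $f:C\to\mathbb R$ is convex. The set $S_1\subset Y_1$ is a convex cone, and $g_1:C\to Y_1$ is $S_1$-convex. The operator $A:X\to Y_2$ is bounded and linear, and $g_2(x)=Ax-b$. The cone $S_2\subset Y_2$ is finitely generated. This covers $S_2=\{0\}$ as well as polyhedral cones in finite dimensions. We say that $g_1$ is *absent* if $Y_1=\{0\}$.

Let $D=g_2^{-1}(-S_2)$, and let $F$ be the feasible set. For a set $K$, let $K^+$ be the cone of continuous linear functionals that are nonnegative on $K$, and let $K^-=-K^+$. When $\mu$ is finite, a *multiplier* is a pair $(\lambda_1,\lambda_2)\in S_1^+\times S_2^+$ with
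$$f(x)+\lambda_1g_1(x)+\lambda_2g_2(x)\ge\mu\qquad(x\in C).\tag{2.1}$$

A point $y$ of a convex set $K$ belongs to $\operatorname{qri}K$ if the closure of $\operatorname{cone}(K-y)$ is a subspace. It belongs to $\operatorname{sqri}K$ if $\operatorname{cone}(K-y)$ is itself a closed subspace.

A set $G$ is *residual in* an open set $U$ if $U\setminus G$ is meager. A set has the *Baire property* if it differs from an open set by a meager set. Consider the inverse images of open sets under $f$ and $g_1$; one of them is $C$. We say that (P) has *Baire data* if these sets have the Baire property in the metric space $\overline C$, and *Borel data* if they are Borel. Borel data are Baire data.

We use the Robinson–Ursescu theorem [19, 20] in the following form. Let $W\subset X$ be closed and convex, with $A(W)$ contained in a closed affine set $M$. If $x\in W$ and $Ax$ is in the core of $A(W)$ relative to $M$, then $A$ maps every neighborhood of $x$ in $W$ onto a neighborhood of $Ax$ in $M$.

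The first lemma is classical. Part (b) uses Oxtoby's method of maximal disjoint families [17].

**Lemma 2.1.** (a) *Let $M$ be a closed affine subset of a Banach space. A convex set that is residual in an open subset $U$ of $M$ contains $U$.*

(b) *Let $T$ be a continuous map from a complete metric space to a metric space, whose restriction to a nonempty open set $U$ is an open map. If $G$ is residual in $U$, then $T(G)$ is residual in $T(U)$.*

**Proof.** (a) Let $y\in U$. The set and its reflection about $y$ are both residual in a small ball around $y$, so they meet. Hence $y$ is the midpoint of two points of the set.

(b) Choose dense open subsets $O_n$ of $U$ with $\bigcap_nO_n\subset G$. Put $\mathcal U_0=\{U\}$. For each $U'\in\mathcal U_{n-1}$, take a maximal family of nonempty open sets $U''$ with pairwise disjoint images such that
$$\overline{U''}\subset U'\cap O_n,\qquad\operatorname{diam}U''<1/n.$$
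These images have dense union in $T(U')$. Indeed, if they missed a nonempty open $V\subset T(U')$, we could add a set inside $U'\cap O_n\cap T^{-1}(V)$. Let $\mathcal U_n$ be the union of these families.

The set $\bigcap_n\bigcup_{U'\in\mathcal U_n}T(U')$ is residual in $T(U)$. Each of its points $y$ determines a nested sequence $U_n\in\mathcal U_n$ with $y\in T(U_n)$. By completeness this sequence shrinks to a point $x\in G$, and $Tx=y$ by continuity. □

**Lemma 2.2.** *Let $W\subset X$ be closed and convex with $\operatorname{sqri}A(W)\neq\emptyset$. Let $L\subset W$ be a convex set that has the Baire property and is not meager in $W$. Then $A(L)$ has nonempty interior in the closed affine hull $M$ of $A(W)$.*

**Proof.** By the Robinson–Ursescu theorem, the interior $R$ of $A(W)$ in $M$ is nonempty, and $A$ is an open map from $W_0=W\cap A^{-1}(R)$ into $M$. The set $W_0$ is open in $W$. It is also dense, because it contains the open segment between any point of $W_0$ and any other point of $W$.

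Thus $L$ is residual in some nonempty open $U\subset W_0$. By Lemma 2.1(b), $A(L)$ is residual in the open set $A(U)$. By Lemma 2.1(a), it contains $A(U)$. □

For meager sets we need a different argument. The *density* $\operatorname{dens}W$ of a metric space is the least cardinality of a dense subset. For an infinite cardinal $\kappa$, a subset of a metric space is *$\kappa$-analytic* if it is a continuous image of a complete metric space of density at most $\kappa$. The empty set is allowed.

The following operations preserve $\kappa$-analytic sets:

* continuous images, finite products, countable unions and countable intersections;
* inverse images under continuous maps defined on complete metric spaces of density at most $\kappa$.

For unions, take the disjoint sum of the parameter spaces. For intersections and inverse images, take the closed subset of the product on which the relevant maps agree. It follows that every Borel subset of a complete metric space of density at most $\kappa$ is $\kappa$-analytic.

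The parameter space can always be taken to be a closed subset $T$ of $\kappa^{\mathbb N}$, with $\kappa$ discrete. To see this, let $(w_\xi)_{\xi<\kappa}$ be dense in a complete metric space. Let $T$ consist of the $\alpha$ with $d(w_{\alpha_k},w_{\alpha_{k+1}})\le2^{-k}$ for all $k$, and map $\alpha$ to $\lim_kw_{\alpha_k}$. We write $\alpha|k$ for the first $k$ terms of $\alpha$, and $s\xi$ for the finite sequence $s$ followed by $\xi$.

The next lemma is a derivative form of the standard unfolding argument for the Banach–Mazur game; compare [12, Section 21].

**Lemma 2.3.** *A $\kappa$-analytic subset $K$ of a separable Banach space is either residual in a nonempty open set or covered by $\kappa$ nowhere dense sets.*

**Proof.** Write $K=\pi(T)$ with $T\subset\kappa^{\mathbb N}$ closed and $\pi$ continuous. For a finite sequence $s$, let $H_s^0$ be the closure of $\pi(\{\alpha\in T:\alpha\text{ extends }s\})$. If $y\in H^0_{\alpha|k}$ for all $k$, then $\alpha\in T$ and $y=\pi(\alpha)$. Define
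$$H_s^{\gamma+1}=H_s^\gamma\cap\overline{\bigcup_{\xi<\kappa}\operatorname{int}H_{s\xi}^\gamma},$$
and take intersections at limit ordinals. These closed sets eventually stabilize, at sets $H_s$.

Suppose $H_\emptyset\neq\emptyset$. Then $U=\operatorname{int}H_{(\xi)}$ is nonempty for some $\xi$. Every nonempty open $V\subset H_s$ meets some $\operatorname{int}H_{s\eta}$. So $V$ has a disjoint family of open subsets, with dense union, each lying in a specified $H_{s\eta}$. Iterate this, starting from $U$. The points covered at every stage form a residual subset of $U$. Each of them lies in all $H_{\alpha|k}$ for some $\alpha$, and hence in $K$.

Suppose $H_\emptyset=\emptyset$, and let $y=\pi(\alpha)$ with $\alpha\in T$. The first stage at which $y$ leaves one of the sets indexed by $\alpha|k$, $k\ge 0$, is a successor $\gamma+1$. For such a $k$, the point $y$ belongs to $H^\gamma_{\alpha|(k+1)}$ but not to its interior. Thus $K$ is covered by the boundaries of the closed sets $H_s^\gamma$.

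A decreasing transfinite sequence of closed sets in a separable metric space has only countably many distinct terms, and there are $\kappa$ indices $s$. So there are at most $\kappa$ such boundaries. □

**Definition 2.1.** Let $\kappa_0$ be the least infinite cardinal $\kappa$ such that some separable Banach space contains an absorbing convex $\kappa$-analytic set that is not a neighborhood of $0$.

Let $\mathfrak c=2^{\aleph_0}$, and let $\operatorname{cov}(\mathcal M)$ be the least number of nowhere dense sets that cover $\mathbb R$. This number is the same for every nonempty perfect Polish space. It satisfies $\aleph_1\le\operatorname{cov}(\mathcal M)\le\mathfrak c$, and it equals $\mathfrak c$ under Martin's axiom; see [4].

**Lemma 2.4.** *The cardinal $\kappa_0$ exists, and $\operatorname{cov}(\mathcal M)\le\kappa_0\le\mathfrak c$.*

**Proof.** Every subset of $\ell_2$ is a continuous image of a discrete space of cardinality at most $\mathfrak c$. Applying this to $\{y:|\varphi(y)|\le1\}$, with $\varphi$ linear and discontinuous, gives the upper bound.

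Let $\kappa<\operatorname{cov}(\mathcal M)$, and let $K$ be absorbing, convex and $\kappa$-analytic in a nonzero separable Banach space. The integer multiples of $K\cap(-K)$ cover the space, so this set is not covered by $\kappa$ nowhere dense sets. By Lemmas 2.3 and 2.1(a) it has an interior point. Being symmetric and convex, it is a neighborhood of $0$. □

## 3. The constraint qualifications

We work with the following condition.

(CQ0) There is $\hat x\in F$ with $g_1(\hat x)\in-\operatorname{int}S_1$, and every $\lambda\in S_2^+$ with $\lambda g_2\ge0$ on $C$ satisfies $\lambda g_2=0$ on $C$.

The conditions of [11] keep the first half of (CQ0) and replace the second half as follows.

(CQ1) $\hat x\in\operatorname{qri}C$.

(CQ2) $(C-\hat x)^+\cap(D-\hat x)^-\subset(C-\hat x)^-$.

(SCQ4) $S_2=\{0\}$ and $\operatorname{cone}(C-D)$ is a closed subspace.

(CQ5) $S_2=\{0\}$ and $b\in\operatorname{sqri}A(C)$.

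Here (CQ2) is the condition $\mathbb P_C^{=}=\emptyset$ of [11], with the whole polar cone as generating set.

**Proposition 3.1.** (a) (CQ1) *implies* (CQ2), *and* (CQ2) *implies* (CQ0).

(b) (CQ5) *implies* (CQ0). *If $A$ has closed range, then* (SCQ4) *implies* (CQ5).

(c) $\operatorname{sqri}A(C)\subset\operatorname{sqri}A(\overline C)$.

**Proof.** (a) Under (CQ1), $(C-\hat x)^+$ is a subspace, which gives (CQ2). Now let $\lambda\in S_2^+$ with $\lambda g_2\ge0$ on $C$. Since $\lambda g_2\le0$ on $D$, we have $\lambda g_2(\hat x)=0$ and $A^*\lambda\in(C-\hat x)^+\cap(D-\hat x)^-$. Then (CQ2) gives $\lambda g_2=0$ on $C$.

(b) A linear functional that is nonnegative on a subspace vanishes there. This proves the first statement. Under (SCQ4), the closed subspace $\operatorname{cone}(C-D)$ contains $\ker A$. If $A$ has closed range, it is a quotient map onto that range. So the image $\operatorname{cone}(A(C)-b)$ is a closed subspace.

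(c) If $\operatorname{cone}(A(C)-y)$ is closed, it contains $A(\overline C)-y$. □

Theorem 4.1 of [11] allows a nonaffine $g_2$, provided (CQ2) holds, $(D-x^*)^+$ is locally compact, and $(D-x^*)^-$ is generated by subgradients of the active constraints. The following example explains why we keep $g_2$ affine.

**Example 3.1.** Let $X=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $f(x)=x_1$, $g_2(x)=x_1^2-x_2$ and $S_2=\mathbb R_+$, with $g_1$ absent. The only feasible point is $x^*=0$. Both (CQ1) and (CQ2) hold, since $C$ is a subspace. The cone $(D-x^*)^-$ is the ray generated by $\nabla g_2(0)=(0,-1)$. So all hypotheses of [11, Theorem 4.1] hold. Its conclusion would give $(1,-\lambda)\in C^+=\{0\}\times\mathbb R$ for some $\lambda$, which is false.

We use the finite generation of $S_2$ through the following form of the Farkas lemma; compare [9, 15].

**Proposition 3.2.** *Let $M\subset Y_2$ be a closed affine set that meets $-S_2$. Let $\ell$ be a continuous affine function on $M$ that is nonnegative on $M\cap(-S_2)$. Then there are $c\ge0$ and $\lambda\in S_2^+$ with $\ell(y)=c-\lambda y$ on $M$.*

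**Proof.** Extend $\ell$ to $Y_2$ as $c_0+\psi$, with $\psi\in Y_2^*$. Write $M=y_1+Z$, and let $\pi:Y_2\to Y_2/Z$ be the quotient map. If $q_1,\dots,q_m$ generate $-S_2$, the finite linear program
$$\min\Big\{c_0+\sum_j t_j\psi q_j:\ \sum_j t_j\pi q_j=\pi y_1,\ t\ge0\Big\}$$
is feasible and has nonnegative value. Linear programming duality and the Hahn–Banach theorem give $\eta\in(Y_2/Z)^*$ with $\eta\pi q_j\le\psi q_j$ for all $j$ and $c:=c_0+\eta\pi y_1\ge0$. Take $\lambda=\eta\pi-\psi$. □

## 4. Characterization of optimality I: sufficiency

Assume (CQ0), and put $e=-g_1(\hat x)\in\operatorname{int}S_1$. For $r>0$ define
$$L_r=\{x\in C: f(x)<r,\ g_1(x)\in re-\operatorname{int}S_1\}.$$
These sets are convex and increase to $C$, and
$$(1-t)L_r+tL_s\subset L_{(1-t)r+ts}\qquad(0\le t\le1).\tag{4.1}$$
A standard separation argument reduces the existence of multipliers to a property of these sets.

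**Lemma 4.1.** *Suppose that $\mu$ is finite, (CQ0) holds, and some $A(L_r)$ has nonempty interior in the closed affine hull of $A(C)$. Then (P) has a multiplier.*

**Proof.** Let $M$ be the closed affine hull of $g_2(C)$. Interiors below are relative to $M$ or $M\times\mathbb R$. Put
$$C_1=\{x\in C:g_1(x)\in-S_1\},\qquad K=g_2(C_1),\qquad Q=M\cap(-S_2).$$
For every $s>0$, the $S_1$-convexity of $g_1$ gives
$$\frac{s}{1+s}\,\hat x+\frac1{1+s}\,L_s\subset C_1.\tag{4.2}$$
The function
$$v(y)=\inf\{f(x):x\in C_1,\ g_2(x)=y\}$$
is convex with domain $K$, and $v\ge\mu$ on $Q$. By (4.2) with $s=r$, it is bounded above on a nonempty open set. It is therefore bounded above near every point of $\operatorname{int}K$.

We claim that $\operatorname{int}K$ meets $Q$. Otherwise there is a continuous affine $\ell$ on $M$ with $\ell<0$ on $\operatorname{int}K$ and $\ell\ge0$ on $Q$. Proposition 3.2 then gives $\lambda\in S_2^+$ that is nonnegative on $K$ and positive on $\operatorname{int}K$. Since $\hat x$ is feasible, $\lambda g_2(\hat x)=0$. By (4.2), $\lambda g_2\ge0$ on all of $C$. This contradicts (CQ0).

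The interior of the epigraph of $v$ is nonempty and does not meet $Q\times(-\infty,\mu]$. Separate these two convex sets. By the claim, the separating hyperplane is not vertical. We obtain a continuous affine $\ell$ on $M$ with $v\ge\mu+\ell$ on $M$ and $\ell\ge0$ on $Q$. By Proposition 3.2, there is $\lambda_2\in S_2^+$ such that
$$f+\lambda_2g_2\ge\mu\quad\text{on }C_1.$$

Finally, apply the classical Slater theorem [14, Section 8.3, Theorem 1]. It states that if $h:C\to\mathbb R$ is convex, $\inf_{C_1}h$ is finite and $g_1(\hat x)\in-\operatorname{int}S_1$, then $\inf_C(h+\lambda_1g_1)=\inf_{C_1}h$ for some $\lambda_1\in S_1^+$. It needs no topological assumption on $C$, $h$ or $g_1$. Taking $h=f+\lambda_2g_2$ gives (2.1). □

If $A(C)$ is finite dimensional, then $A(L_r)$ affinely spans $A(C)$ for large $r$. So Lemma 4.1 contains the partially finite results [11, Corollaries 4.1 and 4.2]. We now drop the restriction on dimension.

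**Theorem 4.1.** *Suppose that $\mu$ is finite and (CQ0) holds. If (P) has Baire data, $C$ is not meager in $\overline C$, and*
$$\operatorname{sqri}A(\overline C)\ne\emptyset,$$
*then (P) has a multiplier.*

**Proof.** The sets $L_n$, $n=1,2,\dots$, have the Baire property in $\overline C$ and cover $C$. So one of them is not meager in $\overline C$. The sets $A(C)$ and $A(\overline C)$ have the same closed affine hull. Apply Lemma 2.2 with $W=\overline C$, and then Lemma 4.1. □

For equality constraints, even feasibility can be tested on the closure.

**Corollary 4.1.** *Let $g_1$ be absent and $S_2=\{0\}$. Suppose that (P) has Baire data, $C$ is not meager in $\overline C$, and $b\in\operatorname{sqri}A(\overline C)$. Then (P) is feasible, and it has a multiplier if $\mu>-\infty$.*

**Proof.** By Lemma 2.2, the convex set $A(C)$ has nonempty interior in its closed affine hull. It is dense in $A(\overline C)$, so the two sets have the same interior. This interior contains $b$ by the Robinson–Ursescu theorem. Thus (CQ5) holds, and Theorem 4.1 applies. □

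This extends the formula for polar cones in [11, Lemma 2.2(a)].

**Corollary 4.2.** *Let $K,L\subset X$ be convex sets containing $0$, each having the Baire property and being nonmeager in its own closure. If $\operatorname{cone}(\overline K-\overline L)$ is a closed subspace, then $(K\cap L)^+=K^++L^+$.*

**Proof.** The set $K\times L$ has the Baire property in $\overline K\times\overline L$ and is residual in a nonempty open subset. Given $\varphi\in(K\cap L)^+$, minimize $\varphi k$ over $(k,l)\in K\times L$ subject to $k-l=0$. The value is $0$. Corollary 4.1 gives $\lambda$ with $\varphi+\lambda\in K^+$ and $-\lambda\in L^+$. The reverse inclusion is immediate. □

**Example 4.1.** The functions that are positive almost everywhere form a dense $G_\delta$ subset of $L^2_+[0,1]$. Their union $C$ with an arbitrary convex subset of $L^2_+[0,1]$ is convex, and it satisfies the category assumptions of Theorem 4.1. The added set may be any convex subset of the face $\{x\ge0:x=0\text{ on }[0,\frac12]\}$. Hence $C$ need be neither Borel nor ideally convex.

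The next theorem allows $C$ to be meager in its closure. It restricts only the kernel of $A$, and not the density of $X$ or $Y_2$.

**Theorem 4.2.** *Suppose that $\mu$ is finite and (CQ0) holds. If (P) has Borel data, $\operatorname{sqri}A(C)\neq\emptyset$, and $\operatorname{dens}\ker A<\kappa_0$, then (P) has a multiplier.*

**Proof.** Choose $x_0\in C$ such that $Z=\operatorname{cone}A(C-x_0)$ is a closed subspace, and choose $r>1$ with $x_0\in L_{r-1}$. By (4.1), the convex set $K=A(L_r-x_0)$ is absorbing in $Z$. By Lemma 4.1, it suffices to show that $K$ is a neighborhood of $0$ in $Z$.

If it is not, take $z_n\in Z\setminus K$ with $z_n\to0$. Let $Z_0$ be the closed span of the $z_n$, and let $X_0=A^{-1}(Z_0)$. Since $Z_0\subset A(X)$, the open mapping theorem shows that $X_0/\ker A$ is isomorphic to the separable space $Z_0$. Hence
$$\operatorname{dens}X_0\le\kappa:=\max\{\aleph_0,\operatorname{dens}\ker A\}<\kappa_0.$$
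The set $(L_r-x_0)\cap X_0$ is Borel in $X_0$, so its image $K\cap Z_0$ is $\kappa$-analytic. This image is convex and absorbing in $Z_0$, and it contains no $z_n$. That contradicts Definition 2.1. □

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.1 or of Theorem 4.2. Suppose also that $f$ is convex and $g_1$ is $S_1$-convex on all of $X$, and that both are continuous. Then a feasible $x^*$ solves (P) if and only if there is $(\lambda_1,\lambda_2)\in S_1^+\times S_2^+$ with*
$$0\in\partial f(x^*)+\partial(\lambda_1g_1)(x^*)+A^*\lambda_2-(C-x^*)^+,\qquad\lambda_1g_1(x^*)=\lambda_2g_2(x^*)=0.\tag{4.3}$$

**Proof.** If $x^*$ is optimal, (2.1) gives complementarity and shows that $x^*$ minimizes the Lagrangian over $C$. The sum rule for continuous convex functions and the indicator of a convex set gives (4.3). The converse follows from the subgradient inequalities. □

A nonempty closed set is not meager in itself. In view of Proposition 3.1, Corollary 4.3 therefore contains [11, Theorem 5.1].

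## 5. Characterization of optimality II: necessity

We now show that the bound on the kernel in Theorem 4.2 is exact. The main step is to turn a $\kappa$-analytic convex set into an $F_\sigma$ set by moving its points along a large subspace. The idea of embedding a parameter space as a linearly independent set goes back to Arens and Eells [2]. Here the embedding must take place in a prescribed Banach space.

**Lemma 5.1.** *Let $\kappa$ be uncountable. Let $V,N$ be closed subspaces of $X$, with $V$ separable and $\operatorname{dens}N\ge\kappa$. For every nonempty convex $\kappa$-analytic set $G\subset V$, there is a convex $F_\sigma$ set $C\subset X$ with $C+N=G+N$.*

**Proof.** *Step 1: an independent family.* We choose unit vectors $u_\xi\in N$, $\xi<\kappa$, such that $u_\xi$ has distance at least $1/4$ from
$$V_\xi=V+\operatorname{span}\{u_\eta:\eta<\xi\}.$$
To see that this is possible, take a maximal $3/4$-separated subset of the unit sphere of $N$. By Riesz's lemma its span is dense in $N$, so it has at least $\kappa$ points. If all of them were at distance less than $1/4$ from $V_\xi$, then $V_\xi$ would contain a $1/4$-separated set of cardinality $\kappa$. But $\operatorname{dens}V_\xi<\kappa$.

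Put $|x|=\operatorname{dist}(x,V)$. Let $w=\sum_{i=1}^nc_iu_{\xi_i}$ with $\xi_1<\dots<\xi_n$. Then $|c_n|\le4|w|$, and so $|w-c_nu_{\xi_n}|\le5|w|$. By induction,
$$\max_i|c_i|\le5^n|w|.\tag{5.1}$$
Relabel these vectors as $u_s$, where $s$ ranges over the nonempty finite sequences in $\kappa$.

*Step 2: the set $C$.* Write $G=\pi(T)$ with $T\subset\kappa^{\mathbb N}$ closed and $\pi$ continuous. Put $\varepsilon_m=5^{-m^3}$ and
$$p(\alpha)=\pi(\alpha)+\sum_{m\ge1}\varepsilon_mu_{\alpha|m},\qquad C=\operatorname{conv}p(T).$$
The map $p$ is continuous. Since $G$ is convex and the series lies in $N$, we have $C+N=G+N$.

Let $C_{n,k}$ consist of the convex combinations $\sum_{i=1}^nt_ip(\alpha_i)$ in which $\alpha_i\in T$, every $t_i\ge1/k$, and $\alpha_1|k,\dots,\alpha_n|k$ are distinct. Then $C=\bigcup_{n,k}C_{n,k}$.

*Step 3: each $C_{n,k}$ is closed.* Take $x=\sum t_ip(\alpha_i)$ and $x'=\sum t_i'p(\alpha_i')$ in $C_{n,k}$, and let $m\ge k$. Modulo $V$, the difference $x-x'$ is a combination of at most $2nm$ vectors $u_s$, with $s$ of length at most $m$, plus a remainder of norm at most $4\varepsilon_{m+1}$.

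Suppose that the sets $\{\alpha_i|m\}_i$ and $\{\alpha_i'|m\}_i$ differ. Then one coefficient of that combination has modulus at least $\varepsilon_m/k$. By (5.1),
$$\|x-x'\|\ge 5^{-2nm}\varepsilon_m/k-4\varepsilon_{m+1}.\tag{5.2}$$
The right side does not depend on $x,x'$. It is positive for all large $m$, because $\varepsilon_{m+1}/\varepsilon_m<5^{-3m^2}$.

Now let $x^j=\sum_it_i^jp(\alpha_i^j)$ be a convergent sequence in $C_{n,k}$. By (5.2), for each large $m$, and hence for each $m\ge k$, the set $\{\alpha_i^j|m\}_i$ is eventually constant in $j$. Order the terms so that each $\alpha_i^j|k$ is eventually constant. These restrictions are distinct, so each $\alpha_i^j|m$ is eventually constant too.

Thus $\alpha_i^j\to\alpha_i\in T$, and the $\alpha_i|k$ are distinct. Along a subsequence, $t_i^j\to t_i\ge1/k$. Therefore $\lim_jx^j=\sum_it_ip(\alpha_i)\in C_{n,k}$. □

**Lemma 5.2.** *Let $Y_0$ be a separable Banach space of infinite dimension. There is a $\kappa_0$-analytic convex cone $G\subset Y_0\times\mathbb R$ such that:*

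(a) *$G$ projects onto $Y_0$;*

(b) *$(0,r)\in G$ implies $r\ge0$;*

(c) *no $\lambda\in Y_0^*$ satisfies $r+\lambda y\ge0$ for all $(y,r)\in G$.*

**Proof.** By Definition 2.1, some separable Banach space contains a symmetric, absorbing, convex, $\kappa_0$-analytic set $K'$ that is not a neighborhood of $0$. Take a biorthogonal sequence $(e_n,e_n^*)$ in $Y_0\times Y_0^*$ with $\|e_n\|=1$. Choose $y_n\notin K'$ with $n\|e_n^*\|\,\|y_n\|\le2^{-n}$. Then
$$Ry=\sum_nn\,e_n^*(y)\,y_n$$
defines a bounded operator on $Y_0$. The set $K=R^{-1}(K')$ is symmetric, absorbing, convex and $\kappa_0$-analytic. Since $R(e_n/n)=y_n$, its gauge $q$ satisfies $q(e_n)\ge n$.

Apply the uniform boundedness principle on the dual of the seminormed space $(Y_0,q)$. It gives a linear functional $\varphi$ with $|\varphi|\le q$ and $\sup_n|\varphi(e_n)|=\infty$. So there are $z_n\to0$ in $Y_0$ with $\varphi(z_n)=1$. Put
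$$G=\operatorname{cone}(K\times\{1\})+\operatorname{span}\{(z_n,1):n\ge1\}.$$
This is a countable union of continuous images of the sets $[0,\infty)\times K\times\mathbb R^m$, so it is $\kappa_0$-analytic.

Property (a) holds because $K$ is absorbing. Property (b) holds because $r\ge\varphi(y)$ on $G$. A functional as in (c) would satisfy $\lambda z_n=-1$ for all $n$, which is impossible since $z_n\to0$. □

**Theorem 5.1.** *For a bounded linear operator $A:X\to Y_2$ between Banach spaces, the following are equivalent.*

(i) *Either $\operatorname{dens}\ker A<\kappa_0$, or $A(X)$ contains no infinite dimensional closed subspace of $Y_2$.*

(ii) *Every program (P) with this operator has a multiplier, provided that it has Borel data and finite value, satisfies (CQ0), and has $\operatorname{sqri}A(C)\neq\emptyset$.*

(iii) *Whenever $C$ is a convex $F_\sigma$ set, $0\in\operatorname{sqri}A(C)$, $f\in X^*$, and $x^*$ minimizes $f$ over $C\cap\ker A$, there is $\lambda\in Y_2^*$ with $f+A^*\lambda\in(C-x^*)^+$.*

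**Proof.** (i)⇒(ii). The first alternative is Theorem 4.2. Under the second, take $y\in\operatorname{sqri}A(C)$. The closed subspace $\operatorname{cone}(A(C)-y)$ lies in $A(X)$, so it is finite dimensional. Then Lemma 4.1 applies.

(ii)⇒(iii). The program in (iii) satisfies (CQ5), and hence (CQ0). A multiplier for it is the required $\lambda$.

(iii)⇒(i). Suppose (i) fails. Choose a separable, closed, infinite dimensional subspace $Y_0\subset A(X)$, and let $G$ be as in Lemma 5.2. Choose $f\in X^*$ that does not vanish on $\ker A$, and put $Jx=(Ax,f(x))$. Then $N=\ker J$ has density at least $\kappa_0$, and $J$ maps $A^{-1}(Y_0)$ onto $Y_0\times\mathbb R$.

By the open mapping theorem, some bounded countable subset of $A^{-1}(Y_0)$ has image dense in the unit ball of $Y_0\times\mathbb R$. Its closed span $V$ is separable, and successive approximation gives $J(V)=Y_0\times\mathbb R$.

Apply Lemma 5.1 to the convex $\kappa_0$-analytic set $V\cap J^{-1}(G)$. We obtain a convex $F_\sigma$ set $C$ with
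$$J(C)=G.$$
By Lemma 5.2(a), $A(C)=Y_0$, so $0\in\operatorname{sqri}A(C)$. Choose $x^*\in C$ with $Jx^*=(0,0)$. By (b), it minimizes $f$ over $C\cap\ker A$. By (c), no $\lambda$ as in (iii) exists. □

**Corollary 5.1.** *Let $A$ have closed range of infinite dimension, and consider statement* (ii) *of Theorem 5.1.*

(a) *It holds if $\operatorname{dens}\ker A<\operatorname{cov}(\mathcal M)$, in particular if $\ker A$ is separable.*

(b) *It fails if $\operatorname{dens}\ker A\ge\mathfrak c$.*

(c) *Under Martin's axiom, it holds if and only if $\operatorname{dens}\ker A<\mathfrak c$.*

(d) *If $\operatorname{dens}\ker A=\aleph_1$, it fails under the continuum hypothesis and holds under Martin's axiom with $\mathfrak c>\aleph_1$.*

**Proof.** Combine Theorem 5.1 with Lemma 2.4. □

For instance, (b) applies to the map $(x_n)\mapsto(x_{2n})$ on $\ell_\infty$. Part (d) applies to the orthogonal projection of a Hilbert space of density $\aleph_1$ onto a separable closed subspace of infinite dimension. For that projection, ZFC, if consistent, does not decide whether "closed" can be replaced by "Borel" in the hypothesis on $C$ in [11, Theorem 5.1].

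Part (b) shows that nonmeagerness cannot be omitted from Theorem 4.1. The Baire property cannot be omitted either.

**Example 5.1.** Let $X$ have infinite dimension. The kernels of infinitely many distinct coordinate functionals $\varphi_1,\varphi_2,\dots$ of a Hamel basis cover $X$. So one of these kernels, $C$, is nonmeager and hence dense. Take $u\notin C$, the quotient map $A:X\to X/\mathbb Ru$, and $f\in X^*$ with $f(u)=1$.

Then $A(C)$ is the whole quotient and $C\cap\ker A=\{0\}$. A multiplier for the constraint $Ax=0$ would make $f+A^*\lambda$ vanish on $C$, and hence on $X$. But its value at $u$ is $1$.

Finally, we show that the constraint qualification of Theorem 4.1 cannot be weakened for closed $C$.

**Theorem 5.2.** *Let $C$ be closed, $g_1$ absent, and $F\neq\emptyset$. Then (P) has a multiplier for every Borel convex $f:C\to\mathbb R$ with finite $\mu$ if and only if (CQ0) holds and $\operatorname{sqri}A(C)\ne\emptyset$.*

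**Proof.** Sufficiency is Theorem 4.1. For necessity, put $K=g_2(C)$ and $P=K\cap(-S_2)$. The convex set $P$ is nonempty and finite dimensional. Choose $x_0\in C$ with $y_0=g_2(x_0)$ in the relative interior of $P$, and put $Z=\operatorname{cone}(K-y_0)$.

It suffices to show that $Z$ is a closed subspace. This gives $Ax_0\in\operatorname{sqri}A(C)$. It also gives (CQ0), since any $\lambda\in S_2^+$ that is nonnegative on $K$ vanishes at $y_0$, and then on $Z$.

*Suppose that $Z$ is not a subspace.* Then $y_0-y_1\notin Z$ for some $y_1=g_2(x_1)$ with $x_1\in C$. Define
$$\rho(x)=\sup\{s\in[0,1]:x\in(1-s)C+sx_1\}\qquad(x\in C).$$
The sets $(1-s)C+sx_1$ are closed and decrease with $s$, so $\rho$ is Borel. It is concave because $C$ is convex. Thus $f=-\sqrt\rho$ is Borel and convex.

If $x\in F$ and $\rho(x)>0$, then $g_2(x)=(1-s)y+sy_1$ for some $y\in K$ and $s\in(0,1]$. The choice of $y_0$ gives $y_0-g_2(x)\in Z$. Hence
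$$s(y_0-y_1)=(y_0-g_2(x))+(1-s)(y-y_0)\in Z,$$
a contradiction. So $f=0$ on $F$, and $\mu=0$.

A multiplier $\lambda$ satisfies $\lambda y_0\le0$. Evaluating (2.1) at $x_0+t(x_1-x_0)$ would give $-\sqrt t+t\lambda(y_1-y_0)\ge0$. This fails for small $t>0$.

*Suppose that $Z$ is a subspace but is not closed.* Let $B$ be the image under $A$ of $\{h\in C-x_0:\|h\|\le1\}$. The set $B\cap(-B)$ is bounded, absorbing in $Z$, and contains the sums of all convex series of its points. Its gauge $q$ is therefore a complete norm on $Z$.

The inclusion $j:(Z,q)\to Y_2$ is bounded and has nonclosed range. By the closed range theorem, so has $j^*$. Hence there is a linear functional $\varphi$ on $Z$ that is a pointwise limit of a sequence from $Y_2^*$, but is not the restriction of an element of $Y_2^*$. After subtracting an element of $Y_2^*$, we may assume that $\varphi$ vanishes on the finite dimensional set $P-y_0$.

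The function $f(x)=\varphi(g_2(x)-y_0)$ is affine and Borel on $C$, and $\mu=0$. A multiplier $\lambda$ would satisfy
$$(\varphi+\lambda)(y-y_0)\ge-\lambda y_0\ge0\qquad(y\in K).$$
Then $\varphi=-\lambda$ on $Z$, a contradiction. □

## 6. Conclusion

Table 1 lists the cases in which (P) has a multiplier. Each row assumes that $\mu$ is finite, $S_2$ is finitely generated, and (CQ0) holds.

**Table 1.** Data, range conditions and operators

| Data | Range condition | Restriction on $A$ | Reference |
|---|---|---|---|
| Arbitrary convex | $A(C)$ finite dimensional | None | [5, 11], Lemma 4.1 |
| Baire, with $C$ nonmeager in $\overline C$ | $\operatorname{sqri}A(\overline C)\ne\emptyset$ | None | Theorem 4.1 |
| Borel | $\operatorname{sqri}A(C)\ne\emptyset$ | $\operatorname{dens}\ker A<\kappa_0$, or no infinite dimensional closed subspace in $A(X)$ | Theorems 4.2 and 5.1 |

In the second row, neither assumption on the data can be omitted. In the third row, the restriction on $A$ is necessary as well as sufficient.

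We have determined $\kappa_0$ only when $\operatorname{cov}(\mathcal M)=\mathfrak c$. We do not know whether it provably equals one of the standard cardinal characteristics of the continuum.

## References

[1] C. Amara and M. Ciligot-Travain, "Lower CS-closed sets and functions," *Journal of Mathematical Analysis and Applications* 239 (1999) 371–389.

[2] R.F. Arens and J. Eells, "On embedding uniform and topological spaces," *Pacific Journal of Mathematics* 6 (1956) 397–403.

[3] H. Attouch and H. Brezis, "Duality for the sum of convex functions in general Banach spaces," in: J.A. Barroso, ed., *Aspects of Mathematics and its Applications* (Elsevier, Amsterdam, 1986) pp. 125–133.

[4] T. Bartoszyński and H. Judah, *Set Theory: On the Structure of the Real Line* (A K Peters, Wellesley, MA, 1995).

[5] J.M. Borwein and A.S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Mathematical Programming* 57 (1992) 15–48.

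[6] J.M. Borwein and H. Wolkowicz, "A simple constraint qualification in infinite dimensional programming," *Mathematical Programming* 35 (1986) 83–96.

[7] R.I. Boţ and E.R. Csetnek, "Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements," arXiv:0906.0453.

[8] J.P.R. Christensen, *Topology and Borel Structure* (North-Holland, Amsterdam, 1974).

[9] D.V. Cuong, B.S. Mordukhovich, N.M. Nam and G. Sandine, "Generalized differentiation and duality in infinite dimensions under polyhedral convexity," arXiv:2106.15777.

[10] D.H. Fang, C. Li and K.F. Ng, "Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming," *SIAM Journal on Optimization* 20 (2009) 1311–1332.

[11] V. Jeyakumar and H. Wolkowicz, "Generalizations of Slater's constraint qualification for infinite convex programs," *Mathematical Programming* 57 (1992) 85–101.

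[12] A.S. Kechris, *Classical Descriptive Set Theory* (Springer, New York, 1995).

[13] A.G. Kusraev, "Openness of convex measurable correspondences," *Mathematical Notes* 33 (1983) 21–24.

[14] D.G. Luenberger, *Optimization by Vector Space Methods* (Wiley, New York, 1969).

[15] K.F. Ng and W. Song, "Fenchel duality in infinite-dimensional setting and its applications," *Nonlinear Analysis* 55 (2003) 845–858.

[16] A.J. Ostaszewski, "Effros, Baire, Steinhaus and non-separability," *Topology and its Applications* 195 (2015) 265–274.

[17] J.C. Oxtoby, "The Banach–Mazur game and Banach category theorem," in: *Contributions to the Theory of Games III* (Princeton University Press, Princeton, NJ, 1957) pp. 159–163.

[18] B.J. Pettis, "On continuity and openness of homomorphisms in topological groups," *Annals of Mathematics* 52 (1950) 293–308.

[19] S.M. Robinson, "Regularity and stability for convex multivalued functions," *Mathematics of Operations Research* 1 (1976) 130–143.

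[20] C. Ursescu, "Multifunctions with convex closed graph," *Czechoslovak Mathematical Journal* 25 (1975) 438–441.

[21] C. Zălinescu, *Convex Analysis in General Vector Spaces* (World Scientific, Singapore, 2002).
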